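# Mixup at the Limit: Sharp Computational Noise Thresholds for Private Data Release

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy mixup publishes sums of sampled records with Gaussian noise, and it competes well with private generative models. We ask whether an efficient algorithm could deliver data with less noise. There are $n$ records in a unit ball, and privacy means $(\varepsilon,o(1/n))$-differential privacy. On every dataset, a release must predict how each circuit of size $n^\gamma$, for a small constant $\gamma$, behaves on the data blurred with variance $\sigma^2=1/(2\kappa\ln n)$. With unlimited time this is possible for every $\kappa$. In polynomial time there are two sharp thresholds.

For synthetic data the threshold is $\kappa=1$. Below it, mixup of any degree $n^{o(1)}$ can privately release $n^{\Omega(1)}$ rows. Above it, if one-way functions exist, no efficient private generator can imitate even one row. For releases in any format, with individually blurred records as the target, the threshold is $\kappa=2$, assuming indistinguishability obfuscation as well. Under the same assumptions we determine the optimal error exponent at every $\kappa$, and a kernel embedding with signed weights attains it. The main step shows that private query release is hard on a universe of size $O(n^2)$. This is optimal up to a constant, and improves the $\tilde O(n^7)$ bound of Kowalczyk, Malkin, Ullman and Zhandry.

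## 1 Introduction

A private data release is made once and then used for tasks that the publisher did not foresee. One approach trains a generative model with differential privacy (DP) and publishes its samples. For example, DP-MERF [13] and DP-HP [27] privatize a kernel mean embedding and then fit a generator to it. Another approach learns nothing. DPMix [19] averages randomly chosen records, adds Gaussian noise, and publishes the result.

Li, Cao and Yao [20] apply the second approach to neural features. They analyze its basic form, Avg-Mix, and report better downstream accuracy than several generator-based methods. This comparison leaves a basic question open. Avg-Mix blurs the data heavily, whereas an algorithm with unlimited time can produce private synthetic data without any blur [3]. A sufficiently good generator might therefore improve greatly on noise addition.

Cryptographic hardness results show that efficient algorithms cannot always remove the blur entirely [9, 26]. They do not say how much of it must remain. For releases in arbitrary formats, a polynomial gap remains even for discrete data: a noisy histogram handles universes of size about $n^2$, while hardness is known from size $\tilde O(n^7)$ [18].

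This paper determines how much blur must remain when the data are arbitrary and the downstream tasks are all small circuits. Write the noise variance as $\sigma^2=1/(2\kappa\ln n)$, so that larger $\kappa$ means sharper data. ***The contributions are the following.***

First, no efficient generator can lower the noise of mixup by any constant factor. Avg-Mix of subpolynomial degree is private for every $\kappa<1$. For every $\kappa>1$, one-way functions give a small test that separates its rows from those of any efficient private generator (Theorems 3.1 and 3.2).

Second, leaving the format of a dataset saves exactly a factor of two in variance. A kernel embedding, published as points with signed weights, is accurate for every $\kappa<2$. Assuming indistinguishability obfuscation (iO) and one-way functions, its error exponent is optimal among all efficient releases at every $\kappa$ (Theorem 3.3). For $1<\kappa<2$, the private embedding thus answers the tests accurately, but no efficient procedure can turn it into a dataset that does.

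Third, under the same assumptions, we close the discrete gap by proving hardness on a universe of size $O(n^2)$ (Theorem 3.6).

In summary, the best errors for individually blurred records are as follows, under the assumptions above.

| | Efficient generator | Efficient release, any format | Unlimited time |
|---|---|---|---|
| $0<\kappa\le 1/2$ | $n^{-\Omega(1)}$ | $n^{-(1-\kappa)\pm o(1)}$ | $n^{-\Omega(1)}$ |
| $1/2<\kappa<1$ | $n^{-\Omega(1)}$ | $n^{-(\sqrt2-\sqrt\kappa)^2\pm o(1)}$ | $n^{-\Omega(1)}$ |
| $1<\kappa<2$ | $\Omega(1)$ | $n^{-(\sqrt2-\sqrt\kappa)^2\pm o(1)}$ | $n^{-\Omega(1)}$ |
| $\kappa>2$ | $\Omega(1)$ | $\Omega(1)$ | $n^{-\Omega(1)}$ |

## 2 Two Release Formats: Noisy Rows and Signed Anchors

This section defines the release problem and gives the algorithms that attain the two thresholds. Throughout, $\varepsilon>0$, $\kappa>0$ and $\gamma\in(0,1/4)$ are fixed, $n\to\infty$, and

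$$\sigma^2=\frac1{2\kappa\ln n},\qquad d=s=\lceil n^\gamma\rceil .$$

A dataset $D=(x_1,\dots,x_n)$ consists of points in the unit ball of $\mathbb R^d$. Labels may be included among the coordinates. Neighboring datasets differ in one record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for all neighbors and all events $E$. We call it *private* if this holds with $\delta=o(1/n)$.

**Definition 2.1 (Targets).** Let $g\sim\mathcal N(0,I_d)$.

- The *blurred dataset* $P_D$ is the law of $x_i+\sigma g$ for uniform $i\in[n]$.
- The *Avg-Mix law* $P_D^{m}$ is the law of $\sum_i b_ix_i+\sigma g$ for independent $b_i\sim\mathrm{Bernoulli}(m/n)$. We take $1\le m\le n^{o(1)}$.

After division by $m$, a draw from $P_D^m$ is a row of the Poisson-sampled algorithm of [20].

**Definition 2.2 (Tests and error).** A *test* $h:\mathbb R^d\to\{0,1\}$ is a Boolean circuit described by at most $s$ bits. Its inputs may be signs of coordinates, their binary digits in positions $-s,\dots,s$, and comparisons between two coordinates. A *release* is a circuit $f$ that maps the description of a test to a number in $[0,1]$. The *error* of $\mathcal A$ for the target $P_D$ is

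$$\sup_D\ \max_h\ \mathbb E_{f\sim\mathcal A(D)}\big|f(h)-P_D(h)\big|,$$

and similarly for $P_D^m$. A *generator* outputs rows in $\mathbb R^d$, and its answer to $h$ is the fraction of rows accepted.

Any summary with a polynomial-time evaluation procedure is a release. A trained generative model gives a generator by sampling from it.

In lower bounds, *efficient* means a randomized circuit of size $\mathrm{poly}(n)$. Our algorithms take polynomially many steps and, as usual, are written with real arithmetic and exact Gaussian draws. The lower bounds need accuracy only for one test at a time. The upper bounds also hold for the expected maximum error over all tests, at the cost of a factor $O(\sqrt s)$.

**Releasing rows via noise addition.** Let $Q=\mathcal N(0,\sigma^2I_d)$, and let

$$L_x(z)=\exp\Big(\frac{\langle x,z\rangle}{\sigma^2}-\frac{\|x\|^2}{2\sigma^2}\Big)$$

be the density of $x+\sigma g$ relative to $Q$. A row exposes $x$ only when $L_x$ is large. Avg-Mix accounts for this event in $\delta$. For single records, suppressing it gives $\delta=0$.

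> **Algorithm 1 (Guarded noise addition).** Parameters: $T,B,\beta$. Repeat $T$ times:
> 1. Draw $i$ uniformly and put $z=x_i+\sigma g$.
> 2. If $L_{x_i}(z)>B$, or if an independent coin of probability $\beta$ comes up heads, replace $z$ by a fresh draw from $Q$.
> 3. Output $z$.

**Halving the variance via signed weights.** The average of the $L_{x_i}$ is a normalized Gaussian kernel mean embedding. The next algorithm evaluates it at public random points, called anchors. It keeps negative noisy weights, so the noise can cancel when a test is evaluated.

> **Algorithm 2 (Signed anchors).** Parameters: $B,V,\delta$. Put $M=\lceil B^2n^2\rceil$.
> 1. Draw $z_1,\dots,z_M$ independently from $Q$.
> 2. Form $v_i=\big(L_{x_i}(z_l)\mathbf 1[L_{x_i}(z_l)\le B]\big)_{l\le M}$. Replace $v_i$ by $0$ if $\|v_i\|^2>2MV$.
> 3. Publish the anchors and $w=\frac1{nM}\sum_iv_i+\mathcal N(0,\varsigma^2I_M)$, where
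> $$\varsigma=\frac{2\sqrt{2V/M}}{n}\cdot\frac{\sqrt{2\ln(2/\delta)}}{\min(\varepsilon,1/2)}.$$
> 4. Answer a test $h$ with $\sum_lw_lh(z_l)$, clipped to $[0,1]$.

## 3 Privacy and the Optimal Noise Level

### 3.1 Privacy Guarantee of Noise Addition

The central limit analysis in [20] keeps $\sigma$ bounded away from zero. Here $\sigma\to0$, and we use a direct tail bound.

**Theorem 3.1.** *Let $\kappa<1$. There is $c>0$ such that the following hold for large $n$, with $T=\lceil n^c\rceil$.*

1. *For $1\le m\le n^{o(1)}$, releasing $T$ independent rows of $P_D^m$ is $(\varepsilon,n^{-1-c})$-DP and has error $O(n^{-c/2})$ for $P_D^m$.*
2. *With suitable $B$ and $\beta$, Algorithm 1 is $(\varepsilon,0)$-DP and has error $O(n^{-c/2})$ for $P_D$.*

The proof is in Appendix D.1.

### 3.2 Characterizing the Limit of Efficient Release

**Problem Setup.** We use two assumptions, both against polynomial-size circuits: the existence of one-way functions and the existence of iO. Appendix C states the properties used. Define

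$$\psi(\kappa)=\begin{cases}1-\kappa,&0<\kappa\le1/2,\\ (\sqrt2-\sqrt\kappa)^2,&1/2<\kappa<2,\\ 0,&\kappa\ge2.\end{cases}$$

**Main Results.** The first result shows that Theorem 3.1 is sharp. It is proved in Appendix E.

**Theorem 3.2.** *Assume one-way functions exist. Let $\kappa>1$ and $1\le m\le n^{o(1)}$. For every efficient private algorithm that outputs one row, there are a dataset $D$ and a test $h$ such that $h$ accepts that row with probability $o(1)$, while*

$$P_D(h)\ge1-o(1),\qquad P_D^m(h)\ge1-e^{-m}-o(1).$$

*In particular, every efficient private generator has error at least $1-1/e-o(1)$ for either target.*

The second result covers every output format. It is proved in Appendices D.2 and G.

**Theorem 3.3.** *Consider the target $P_D$.*

1. *For $\kappa<2$, with suitable $B$ and $V$, Algorithm 2 runs in polynomial time, is $(\varepsilon,n^{-\ln n})$-DP, and has error $O(n^{-\psi(\kappa)}\ln n)$.*
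2. *Assume iO and one-way functions exist. For every $\kappa>0$, every efficient private algorithm has error at least $n^{-\psi(\kappa)-o(1)}$. For $\kappa>2$, its error is at least $1/5-o(1)$.*

Both thresholds are caused by running time. This follows from the argument of Blum, Ligett and Roth [3], recalled in Appendix D.3.

**Proposition 3.4.** *For every $\kappa$, there is an $(\varepsilon,0)$-DP generator, not necessarily efficient, with error at most $n^{\gamma-1/3+o(1)}$ for either target.*

**Remark 3.5.** Theorem 3.2 also limits generators that output clean-looking records, since adding noise to their output preserves privacy. On some dataset, their output remains distinguishable from the real data even after both are blurred at any fixed level $\kappa>1$.

The lower bound in Theorem 3.3 rests on a discrete statement. For a finite universe $\Omega$, a query is a circuit $q:\Omega\to\{0,1\}$, and its value $q(D)$ is its average over the records. Releases and error are defined as before.

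**Theorem 3.6.** *Assume iO and one-way functions exist. Fix $\varepsilon,\gamma>0$ and a polynomial bound on the size of the algorithm. Let $R$ be the least power of two with $R\ge1000e^{4\varepsilon}n$, let $\Omega=[n]\times[R]$, and let $\delta\le e^{-\varepsilon}/(1000n)$. For all large $n$, every $(\varepsilon,\delta)$-DP algorithm on $\Omega^n$ within the size bound has error greater than $1/5$ on queries described by at most $n^\gamma$ bits.*

The proof is in Appendix F.

**Comparison with Kowalczyk et al. [18].** Under the same assumptions, they prove hardness on a universe of size $\tilde O(n^7)$. To our knowledge this was the smallest hard universe for releases in arbitrary formats. The Laplace histogram has error $O(\sqrt{|\Omega|}/(\varepsilon n))$ on each query, so the size $O(n^2)$ in Theorem 3.6 is optimal for fixed $\varepsilon$. This exponent is what locates the second threshold: a hard universe of size $n^u$ gives constant error for $\kappa>u$.

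## 4 Attacking Efficient Releases

Both attacks use the dataset

$$D_K=\big((i,F_K(i))\big)_{i\in[n]}\in\Omega^n,\qquad \Omega=[n]\times[R],$$

where $F_K:[n]\to[R]$ is a pseudorandom function (PRF) with a short key. We call $\{i\}\times[R]$ *block* $i$. An algorithm with unlimited time can search for the key. An efficient algorithm that is denied record $i$ cannot locate it within its block.

**Carrying discrete records through the noise.** Suppose $|\Omega|=\Theta(n^u)$ with $0<u\le2$. Fix a square integer $k\ge8/\gamma$. Splitting binary representations into $k$ equal pieces, with padding, identifies $\Omega$ with a subset of $[\ell]^k$, where $\ell=\Theta(n^{u/k})=O(n^{\gamma/4})$. Encode a word by

$$\mathrm{enc}(\omega)=k^{-1/2}(e_{\omega_1},\dots,e_{\omega_k})\in\mathbb R^{k\ell}\subseteq\mathbb R^d. \tag{1}$$

This unit vector has $k$ sections of length $\ell$. In each section the signal is $1/\sqrt k$, while the largest noise coordinate is about $\sqrt{u/(\kappa k)}$. Thus decoding succeeds when $\kappa>u$. When $\kappa<u$ it succeeds with polynomially small probability, which leads to the curve $\psi$.

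**Membership test against generators.** The test decodes a row into a short list of words and checks whether one of them belongs to $D_K$. Real rows pass. A private generator rarely passes, because it would have to reproduce a record that it cannot predict from the others. This argument needs a universe only slightly larger than $n$.

**Influence attack against arbitrary releases.** We query the release with obfuscated programs whose outputs are pseudorandom coins. The coins have mean $a$ on $D_K$ and mean $1/2$ elsewhere. The form of the dataset and the pseudorandom outputs outside it follow [18]. The varying bias and the analysis below are what improve the bound.

An accurate answer must follow $a$. Obfuscation makes the derivative of the answer equal to the sum of the influences of the $n$ records, so this sum is of constant order. On the other hand, Bessel's inequality shows that a typical element of $\Omega$ has influence $O(|\Omega|^{-1/2})$. Privacy and pseudorandomness force the records to be typical. Hence $n=\Omega(\sqrt{|\Omega|})$.

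## 5 Conclusion

For worst-case data and small-circuit tests, under the stated cryptographic assumptions, efficient private release has two noise thresholds. Synthetic data needs variance $1/(2\ln n)$ to first order, and mixup of subpolynomial degree reaches it. For individually blurred records, arbitrary releases need $1/(4\ln n)$, and signed anchors reach it. Going further in polynomial time requires structure in the data or a narrower class of tasks.

## A Related Works

### A.1 Hardness of Private Release

Dwork et al. [9] proved hardness of synthetic data from signatures and PRFs. The membership test in Theorem 3.2 follows their idea; the addition here is the matching threshold for blurred and mixed records. Hardness of synthetic data is also known for two-way marginals [26] and for coresets in continuous domains [12].

For arbitrary formats, hardness comes from traitor tracing [5, 9, 17, 18]. Ullman [25] obtains a quadratic bound in a different setting, where $n^{2+o(1)}$ long queries are given to the algorithm as input. Ding, He and Zhu [7] give statistical limits for smooth queries, with no restriction on running time.

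### A.2 Techniques

Varying the bias of independent coins is the method of Tardos codes and fingerprinting lower bounds [6, 11, 24]. Our derivative identity is a computational form of the Margulis–Russo formula [22], proved by punctured programming [23]. The code (1) is pulse-position modulation, or a sparse superposition code [16] with an orthogonal dictionary. The optimization defining $\psi$ resembles the one in sparse mixture detection [8].

Algorithm 1 uses a data-independent blanket in the sense of [1]. Algorithm 2 combines the weighted release of kernel embeddings [2] with universe subsampling for smooth data [14].

## B Limitations

The lower bounds are conditional and asymptotic, and their hard datasets and tests are cryptographic. They do not rule out better releases for natural images or for linear classifiers alone. The exact error exponent is proved for $P_D$ and arbitrary formats. For generators we determine only the threshold, and the point $\kappa=1$ is left open. Polynomial mixup degrees and the hierarchical sampling of [20] are not treated.

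## C An Introduction to the Cryptographic Tools

The security parameter is $\lambda=\lceil n^{\gamma'}\rceil$, where $\gamma'>0$ is a small constant. It is chosen so that each PRF and each obfuscated program below, being of size $\mathrm{poly}(\lambda,\log n)$, has a description of at most $n^{\gamma/2}$ bits.

We write $\mathrm{negl}$ for a term of absolute value $n^{-\omega(1)}$. Two distributions are *indistinguishable* if every bounded statistic computed by a polynomial-size circuit has the same mean under both, up to $\mathrm{negl}$. Security is against circuits, so the worst choice of advice can be fixed for each $n$. These bounds are therefore uniform over all auxiliary objects of a given polynomial size.

**Puncturable PRFs.** For a random key $K$ and any input $i$, one can form a punctured key $K\{i\}$ that evaluates $F_K$ at every other input. The pair $(K\{i\},F_K(i))$ is indistinguishable from $(K\{i\},y)$ with $y$ uniform and independent. PRFs with this property exist if one-way functions exist [4, 23].

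**Indistinguishability obfuscation.** This is a randomized polynomial-time map $\mathcal O$ such that $\mathcal O(C)$ always computes the same function as the circuit $C$. If $C_0,C_1$ have equal size and compute the same function, then $\mathcal O(C_0)$ and $\mathcal O(C_1)$ are indistinguishable. See [15] for a construction. All circuits that we obfuscate are padded to a common size.

We also use a direct consequence of DP. For $0\le\phi\le H$ and neighboring datasets,

$$\mathbb E\,\phi(\mathcal A(D))\le e^\varepsilon\,\mathbb E\,\phi(\mathcal A(D'))+H\delta. \tag{2}$$

## D Analysis of the Algorithms

**Lemma D.1.** *Let $\|x\|\le1$, $b\ge\kappa$, $B=n^b$ and $t=(b-\kappa)^2/(4\kappa)$. Then*

$$\Pr[L_x(x+\sigma g)>B]\le n^{-t},\qquad Q(L_x>B)\le n^{-b-t},\qquad \mathbb E_QL_x^2\le n^{2\kappa}.$$

*If $b\le3\kappa$, then also $\mathbb E_Q\big[L_x^2\mathbf 1[L_x\le B]\big]\le n^{b-t}$.*

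*Proof.* For $\xi\ge0$, a Gaussian integral gives

$$\mathbb E_QL_x^{1+\xi}=\exp\big(\xi(1+\xi)\|x\|^2/(2\sigma^2)\big)\le n^{\kappa\xi(1+\xi)}.$$

The third bound is the case $\xi=1$. Now take $\xi=(b-\kappa)/(2\kappa)$, so that $\kappa\xi(1+\xi)-b\xi=-t$. The other bounds follow by integrating

$$L\mathbf 1[L>B]\le B^{-\xi}L^{1+\xi},\quad \mathbf 1[L>B]\le B^{-1-\xi}L^{1+\xi},\quad L^2\mathbf 1[L\le B]\le B^{1-\xi}L^{1+\xi}.$$

The last inequality uses $\xi\le1$, which is $b\le3\kappa$. ∎

### D.1 Proof of Theorem 3.1

At $b=1$ we have $t>0$. By continuity, choose $b\in(\kappa,1)$ with $b+t>1$. Put $B=n^b$ and $c=\frac13\min(1-b,\ b+t-1)$. Then $t\ge3c$.

For part 1, let $p=m/n$ and $H_x=(1-p)Q+p\,\mathcal N(x,\sigma^2I)$. Suppose a record changes from $x$ to $x'$. The rows are obtained from $H_x^{\otimes T}$ or $H_{x'}^{\otimes T}$ by adding independent contributions of the other records. So it suffices to compare these two laws.

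On $\{L_x\le B\}$, and for $p\le1/2$,

$$\frac{dH_x}{dH_{x'}}=\frac{1-p+pL_x}{1-p+pL_{x'}}\le1+2pB.$$

Over $T$ rows, the log-likelihood ratio is therefore at most $2TpB\le n^{-2c+o(1)}\le\varepsilon$, outside an event of probability at most

$$T\,H_x(L_x>B)\le T(n^{-b-t}+pn^{-t})\le n^{-1-2c+o(1)}\le n^{-1-c}.$$

This proves privacy. The rows are independent draws from the target, so the error is $O(T^{-1/2})$.

For part 2, let $\beta=n^{-c}$. Given the index $i$, the output density relative to $Q$ lies in $[\beta,B+1]$. Changing one record thus multiplies the density of a row by at most $1+(B+1)/(\beta n)$. The total privacy loss is at most $T(B+1)/(\beta n)=O(n^{-c})\le\varepsilon$. Each row is within total variation distance $\beta+n^{-t}$ of $P_D$, so the error is $O(n^{-c/2})$. ∎

### D.2 Proof of Theorem 3.3, Part 1

Put $B=n^b$, with the following choices.

- If $\kappa\le1/2$, take $b=\kappa+2\sqrt\kappa$ and $V=n^{2\kappa}$. Then $t=1$.
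- If $1/2<\kappa<2$, take $b=2\sqrt{2\kappa}-\kappa\in(\kappa,3\kappa)$ and $V=n^{b-t}$. Then $t=\psi(\kappa)$ and $b+t=2$.

Write $\tilde L_x=L_x\mathbf 1[L_x\le B]$. In both cases, using Lemma D.1,

$$\mathbb E_Q\tilde L_x^2\le V,\qquad V\ge1,\qquad \sqrt V/n=n^{-\psi(\kappa)},\qquad n^{-t}\le n^{-\psi(\kappa)}.$$

Given the anchors, the vector $\frac1{nM}\sum_iv_i$ has $\ell_2$ sensitivity at most $2\sqrt{2V/M}/n$. Privacy is the guarantee of the Gaussian mechanism [10, Theorem A.1]. The running time is polynomial because $M$ is.

For a fixed test there are four sources of error.

1. Truncation changes its value by at most $n^{-t}$.
2. Replacing integration against $Q$ by the anchors costs at most $B/\sqrt M\le1/n$ in expectation.
3. Before the norm check, $\|v_i\|^2$ has mean at most $MV$ and variance at most $MB^2V$. By Chebyshev's inequality, some $v_i$ is discarded with probability at most $nB^2/(MV)\le1/n$.
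4. The added noise has standard deviation at most $\varsigma\sqrt M=O(n^{-\psi(\kappa)}\ln n)$.

Their sum is $O(n^{-\psi(\kappa)}\ln n)$. ∎

The sampling and noise errors here and in D.1 are subgaussian, and there are fewer than $2^{s+1}$ tests. This gives the simultaneous guarantee stated in Section 2.

### D.3 Proof of Proposition 3.4

The possible inputs of tests divide $\mathbb R^d$ into $2^{O(s^2)}$ classes. Fix a representative of each. By sampling and Hoeffding's inequality, some $T$-tuple of representatives matches the target on all tests within $O(\sqrt{s/T})$.

Changing one record changes the value of a test by at most $m/n$, with $m=1$ for $P_D$. Apply the exponential mechanism [21] to the $T$-tuples, with maximum error as the loss. Its expected error is $O(\sqrt{s/T}+Ts^2m/n)$. Taking $T=\lceil(n/m)^{2/3}/s\rceil$ gives $O(s(m/n)^{1/3})$. ∎

## E Proof of Theorem 3.2

Choose $1<u<\min(\kappa,2)$ and $\eta\in(0,1)$ with $(1-\eta)^2\kappa>u$. Let $R=\Theta(n^{u-1})$ be a power of two, and let $D=\mathrm{enc}(D_K)$.

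**The test.** Put $r=\lceil m\ln n\rceil$. For $z\in\mathbb R^d$, take the indices of the $r$ largest coordinates in each section, breaking ties by index. Let $\mathcal L(z)\subseteq[\ell]^k$ be the product of these $k$ sets. The test $h_K$ accepts if $\mathcal L(z)$ contains a word $(i,y)\in\Omega$ with $y=F_K(i)$.

It uses $O(k\ell^2)$ comparisons, the associated counting circuits, and $r^k=n^{o(1)}$ PRF evaluations. Its description has length $n^{\gamma/2+o(1)}\le s$.

**Real rows pass.** An Avg-Mix batch is nonempty with probability at least $1-e^{-m}$. By Markov's inequality, it has at most $r$ members with probability $1-o(1)$. Fix such a batch and one of its words $\omega$.

Since $\sigma\to0$, all $k$ coordinates of $\omega$ exceed $(1-\eta)/\sqrt k$ with probability $1-o(1)$. The probability that a coordinate untouched by the batch reaches this level is at most

$$k\ell\exp\Big(-\frac{(1-\eta)^2}{2k\sigma^2}\Big)=O\big(n^{(u-(1-\eta)^2\kappa)/k}\big)=o(1). \tag{3}$$

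Each section has at most $r$ touched coordinates. Hence $\omega\in\mathcal L(z)$ with probability $1-o(1)$. This proves the bound on $P_D^m(h_K)$ for every $K$. A batch of one record gives the bound on $P_D(h_K)$.

**Generated rows fail.** Let $K$ be random and let $z$ be the generated row. Let $z^{(i)}$ be the row generated when record $i$ is replaced by $0$. It can be sampled efficiently from $K\{i\}$. Write $N_i(z)$ for the number of words of $\mathcal L(z)$ in block $i$. Privacy, punctured PRF security, and (2) give in turn

$$\begin{aligned}
\Pr[(i,F_K(i))\in\mathcal L(z)]
&\le e^\varepsilon\Pr[(i,F_K(i))\in\mathcal L(z^{(i)})]+\delta\\
&\le e^\varepsilon\,\mathbb E N_i(z^{(i)})/R+\delta+\mathrm{negl}\\
&\le e^{2\varepsilon}\,\mathbb EN_i(z)/R+(1+e^\varepsilon)\delta+\mathrm{negl}.
\end{aligned}$$

Since $\sum_iN_i(z)\le r^k$, summing over $i$ yields

$$\Pr[h_K(z)=1]\le e^{2\varepsilon}r^k/R+(1+e^\varepsilon)n\delta+\mathrm{negl}=o(1).$$

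Fix a key that attains this bound. For a generator, apply the result to a uniformly chosen output row. ∎

## F Proof of Theorem 3.6

### F.1 Obfuscated Coins

Let $J\in[n^3,2n^3)$ be a power of two, and let $G_{K'}:\Omega\to\{0,\dots,J-1\}$ be a puncturable PRF. A *bias map* is a function $\theta:\Omega\to[1/4,3/4]$ whose values are multiples of $1/J$, given by a circuit of a fixed size $\mathrm{poly}(\lambda,\log n)$.

To draw a query with bias map $\theta$, choose a fresh key $K'$ and set

$$q=\mathcal O\big(\omega\mapsto\mathbf 1[G_{K'}(\omega)<J\theta(\omega)]\big).$$

Write $\mathbb E_\theta$ for expectation over this draw. Define the score

$$S_{\theta,\omega}(q)=\frac{q(\omega)-\theta(\omega)}{\theta(\omega)(1-\theta(\omega))},\qquad |S_{\theta,\omega}|\le4.$$

The query is much shorter than its truth table, so its values cannot all be replaced by independent coins. The next lemma gives the two local properties that we need.

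**Lemma F.1.**

1. *The values of $q$ at any four distinct points are within negligible total variation distance of independent coins with means given by $\theta$.*
2. *Suppose $\theta$ and $\theta'$ agree outside a point $\omega$. For every bounded polynomial-size statistic $\phi$ of the description of $q$,*

$$\mathbb E_{\theta'}\phi=\mathbb E_\theta\Big[\phi\cdot\big(1+(\theta'(\omega)-\theta(\omega))S_{\theta,\omega}\big)\Big]+\mathrm{negl}.$$

*Proof.* Part 1 is PRF security.

For part 2 and $v\in\{0,1\}$, let $C_{\theta,v}$ output $v$ at $\omega$ and use $\theta$ and $K'\{\omega\}$ at all other points. Put $\phi_v=\mathbb E\,\phi(\mathcal O(C_{\theta,v}))$.

By iO, the query with bias map $\theta$ is indistinguishable from $\mathcal O(C_{\theta,v})$ with $v=\mathbf 1[G_{K'}(\omega)<J\theta(\omega)]$. By punctured PRF security, $v$ may then be replaced by an independent coin of mean $\theta(\omega)$. The same holds for $\theta'$. For fixed $v$, the circuits $C_{\theta,v}$ and $C_{\theta',v}$ compute the same function, so their obfuscations are indistinguishable.

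The multiplier in the statement equals $\theta'(\omega)/\theta(\omega)$ when $v=1$, and $(1-\theta'(\omega))/(1-\theta(\omega))$ when $v=0$. Both sides therefore equal $\theta'(\omega)\phi_1+(1-\theta'(\omega))\phi_0+\mathrm{negl}$. ∎

In particular, the choice of circuit for a given bias map has negligible effect.

For a release $f$, define the *influence* of $\omega$ by

$$I_\theta(f,\omega)=\mathbb E_\theta[f(q)S_{\theta,\omega}(q)]\in[-4,4].$$

We use Bessel's inequality in the following form. If polynomially many functions $\varphi_j$ have a Gram matrix within $\mathrm{negl}$ of the identity in each entry, then its operator norm is $1+\mathrm{negl}$. Hence $\sum_j(\mathbb Ef\varphi_j)^2\le1+\mathrm{negl}$ whenever $|f|\le1$.

By Lemma F.1(1), this applies to the functions $\sqrt{\theta(\omega)(1-\theta(\omega))}\,S_{\theta,\omega}$. Since $\theta(1-\theta)\ge3/16$, for large $n$,

$$\sum_{\omega\in\Omega}I_\theta(f,\omega)^2\le6. \tag{4}$$

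### F.2 Privacy Bounds the Influence of the Records

Let $\mathcal A$ be an algorithm as in Theorem 3.6. Put $\omega_i=(i,F_K(i))$. For $a\in[1/4,3/4]$ a multiple of $1/J$, let $\theta_{K,a}$ equal $a$ at $\omega_1,\dots,\omega_n$ and $1/2$ elsewhere.

**Lemma F.2.** *For large $n$ and every such $a$,*

$$\mathbb E_K\,\mathbb E_{f\sim\mathcal A(D_K)}\sum_{i=1}^n|I_{\theta_{K,a}}(f,\omega_i)|\le0.09.$$

*Proof.* Define the influence of record $i$ and the average influence in its block:

$$X_i(f)=|I_{\theta_{K,a}}(f,\omega_i)|,\qquad Y_i(f)=\frac1R\sum_{y\in[R]}|I_{\theta_{K,a}}(f,(i,y))|.$$

Let $f^{(i)}$ be the release when record $i$ is replaced by a fixed element of $\Omega$. We first prove that

$$\mathbb EX_i(f^{(i)})\le\mathbb EY_i(f^{(i)})+2/R+\mathrm{negl}. \tag{5}$$

Given $K\{i\}$, let $\theta^\circ$ agree with $\theta_{K,a}$ outside block $i$ and equal $1/2$ throughout that block. Let $\theta^y$ be $\theta^\circ$ with its value at $(i,y)$ changed to $a$. For $y=F_K(i)$, the maps $\theta^y$ and $\theta_{K,a}$ coincide. Consider

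$$Z(f,y)=|I_{\theta^y}(f,(i,y))|-\frac1R\sum_{y'}|I_{\theta^y}(f,(i,y'))|.$$

From $(K\{i\},y)$, a polynomial-size circuit can sample $f^{(i)}$. By sampling queries, it can then estimate $Z(f^{(i)},y)$ to any fixed inverse-polynomial accuracy. Punctured PRF security therefore lets us replace $y=F_K(i)$ by a uniform independent $y$, changing $\mathbb EZ$ negligibly. So (5) follows once we show $\mathbb E_yZ(f,y)\le2/R+\mathrm{negl}$ for every fixed $K\{i\}$ and $f$.

Put $\chi_y=2q(i,y)-1$ and $\tau=2a-1\in[-1/2,1/2]$. Define

$$\hat f(y)=\mathbb E_{\theta^\circ}[f\chi_y],\qquad \hat f(y,y')=\mathbb E_{\theta^\circ}[f\chi_y\chi_{y'}]\ \ (y\ne y'),\qquad \hat f(y,y)=0.$$

By Lemma F.1(2), passing from $\theta^\circ$ to $\theta^y$ multiplies the integrand by $1+\tau\chi_y$. Under $\theta^y$, the score at $(i,y')$ is $2\chi_{y'}$ if $y'\ne y$, and it is $2(\chi_y-\tau)/(1-\tau^2)$ if $y'=y$. Since $(\chi_y-\tau)(1+\tau\chi_y)=(1-\tau^2)\chi_y$, in both cases

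$$I_{\theta^y}(f,(i,y'))=2\hat f(y')+2\tau\hat f(y,y')+\mathrm{negl}. \tag{6}$$

By Lemma F.1(1), Bessel's inequality applies to the products $\chi_y\chi_{y'}$ with $y<y'$. Thus $\sum_{y,y'}\hat f(y,y')^2\le2+\mathrm{negl}$, and Cauchy–Schwarz gives $\mathbb E_{y,y'}|\hat f(y,y')|\le2/R$. From (6),

$$\mathbb E_yZ(f,y)\le2\mathbb E_y|\hat f(y)|-2\mathbb E_{y'}|\hat f(y')|+2|\tau|\,\mathbb E_{y,y'}|\hat f(y,y')|+\mathrm{negl}\le 2/R+\mathrm{negl}.$$

This proves (5).

For fixed $K$, both $X_i$ and $Y_i$ are fixed functions of the release with values in $[0,4]$. Apply (2), then (5), then (2) again:

$$\mathbb EX_i(f)\le e^{2\varepsilon}\mathbb EY_i(f)+2e^\varepsilon/R+8e^\varepsilon\delta+\mathrm{negl}.$$

All the $Y_i$ now refer to the same release and the same bias map. By (4) and Cauchy–Schwarz, $\sum_iY_i(f)\le\sqrt{6nR}/R$. Therefore

$$\sum_i\mathbb EX_i(f)\le e^{2\varepsilon}\sqrt{6n/R}+2e^\varepsilon n/R+8e^\varepsilon n\delta+\mathrm{negl}\le0.078+0.002+0.008+\mathrm{negl}.$$

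This is at most $0.09$ for large $n$. ∎

### F.3 Accuracy Requires Large Influence

Let

$$\Phi(a)=\mathbb E_K\,\mathbb E_{f\sim\mathcal A(D_K)}\,\mathbb E_{\theta_{K,a}}f(q).$$

Fix $a<3/4$, $K$ and $f$. For $0\le j\le n$, let $\theta_j$ be $\theta_{K,a}$ with its values at $\omega_1,\dots,\omega_j$ raised by $1/J$. This map has a small circuit, which stores only $K$, $a$ and $j$. Lemma F.1(2) gives

$$\mathbb E_{\theta_j}f-\mathbb E_{\theta_{j-1}}f=\frac1JI_{\theta_{j-1}}(f,\omega_j)+\mathrm{negl}.$$

The score at $\omega_j$ is the same under $\theta_0,\dots,\theta_{j-1}$. Apply Lemma F.1(2) to the product of $f$ and this score, once for each of the first $j-1$ changes. Each change moves its mean by at most $16/J+\mathrm{negl}$. Hence

$$|I_{\theta_{j-1}}(f,\omega_j)-I_{\theta_0}(f,\omega_j)|\le16n/J+\mathrm{negl}.$$

Sum over $j$, average over $K$ and $f$, and use Lemma F.2:

$$\Phi(a+1/J)-\Phi(a)\le\frac1J\Big(0.09+\frac{16n^2}J\Big)+\mathrm{negl}.$$

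There are $J/2$ steps between $1/4$ and $3/4$, so

$$\Phi(3/4)-\Phi(1/4)\le0.045+o(1).$$

Suppose $\mathcal A$ has error $\alpha$. Given $K$, the query is independent of the release, and $\mathbb E_{\theta_{K,a}}q(D_K)=a+\mathrm{negl}$. Thus $|\Phi(a)-a|\le\alpha+\mathrm{negl}$. It follows that $1/2-2\alpha\le0.045+o(1)$, so $\alpha>1/5$ for large $n$. ∎

## G Proof of Theorem 3.3, Part 2

Let $\mathcal A$ be an efficient private algorithm with error $\alpha$ for $P_D$. Fix $u\in(0,2]$ and put $n'=\lfloor n^{u/2}\rfloor$. Let $\Omega$ be the universe of Theorem 3.6 for $n'$ records, so that $|\Omega|=\Theta(n^u)$.

Given $D'\in\Omega^{n'}$, form $D$ by encoding its records with (1) and appending $n-n'$ zero vectors. Let $f\sim\mathcal A(D)$. As an algorithm on $D'$, this is efficient and meets the privacy requirement of Theorem 3.6 for large $n$. We show how to answer from $f$ any query $q$ of length at most $(n')^{\gamma/2}$. Extend $q$ by zero to $[\ell]^k$.

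**The decoded channel.** Let $\mathrm{dec}(z)\in[\ell]^k$ record the position of the largest coordinate in each section. On input $\mathrm{enc}(\omega)+\sigma g$, the sections are independent. Each is decoded correctly with some probability $\pi$, and is otherwise uniform on the wrong symbols. Equivalently, each symbol is kept with probability $\rho=(\ell\pi-1)/(\ell-1)$ and is otherwise redrawn uniformly from $[\ell]$.

In units of $\sigma$, the signal is $\sqrt{2\kappa\ln n/k}$. With probability at least $1/2$, all $\ell-1$ other coordinates are at most $\sqrt{2\ln\ell}$. The Gaussian tail estimate gives

$$\pi\ge\tfrac12\Pr\Big[\mathcal N(0,1)>\sqrt{2\ln\ell}-\sqrt{2\kappa\ln n/k}\Big]\ge n^{-(\sqrt u-\sqrt\kappa)_+^2/k-o(1)}.$$

Since $(\sqrt u-\sqrt\kappa)_+^2<u$, we have $\ell\pi\to\infty$, so $\rho\ge\pi/2$ for large $n$. Thus

$$\rho^k\ge n^{-(\sqrt u-\sqrt\kappa)_+^2-o(1)}. \tag{7}$$

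**Inverting the channel.** Let $U_j$ average a function on $[\ell]^k$ over its $j$th symbol, and let $U_A=\prod_{j\in A}U_j$. The decoded channel acts on functions by $\Lambda=\prod_j(\rho\,\mathrm{Id}+(1-\rho)U_j)$. Since $U_j^2=U_j$,

$$(\rho\,\mathrm{Id}+(1-\rho)U_j)(\mathrm{Id}-(1-\rho)U_j)=\rho\,\mathrm{Id}.$$

Multiplying these commuting identities gives

$$\sum_{A\subseteq[k]}(\rho-1)^{|A|}\Lambda U_Aq=\rho^kq. \tag{8}$$

For $v\in[\ell]^A$, let $h_{A,v}(z)$ apply $q$ to $\mathrm{dec}(z)$ after overwriting the symbols in $A$ with $v$. This is a test, since its description has length $n^{\gamma/2+o(1)}$. Averaged over $v$, its value on a blurred codeword $\omega$ is $(\Lambda U_Aq)(\omega)$. On a blurred zero vector the decoded word is uniform, and the averaged value is $\bar q$, the mean of $q$ over $[\ell]^k$. By (8) and $\sum_A(\rho-1)^{|A|}=\rho^k$,

$$\sum_{A\subseteq[k]}(\rho-1)^{|A|}\,\mathbb E_vP_D(h_{A,v})=\rho^k\Big(\frac{n'}nq(D')+\Big(1-\frac{n'}n\Big)\bar q\Big).$$

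Substitute $f(h_{A,v})$ for $P_D(h_{A,v})$, solve for $q(D')$, and clip to $[0,1]$. This takes polynomial time, because $\ell^k=O(n^2)$ and $\rho$ can be hardwired to $n$ binary places. The expected error is at most $2^k\rho^{-k}(n/n')\alpha+o(1)$. By Theorem 3.6 this must exceed $1/5$. Using (7),

$$\alpha\ge n^{-(1-u/2)-(\sqrt u-\sqrt\kappa)_+^2-o(1)}.$$

Take $u=\min(4\kappa,2)$. For $\kappa\le1/2$, the exponent is $(1-2\kappa)+\kappa=\psi(\kappa)$. For $\kappa>1/2$, it is $(\sqrt2-\sqrt\kappa)_+^2=\psi(\kappa)$.

Finally, let $\kappa>2$ and take $u=2$, so that $n'=n$. Choose $\eta$ with $(1-\eta)^2\kappa>2$. The estimate (3) shows that $\mathrm{dec}$ recovers the whole word with probability $1-o(1)$. Thus $f(q\circ\mathrm{dec})$ answers $q$ with error at most $\alpha+o(1)$, and Theorem 3.6 gives $\alpha\ge1/5-o(1)$. ∎
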